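# Penalized least squares with a random design is Lipschitz in mean without a ridge term

Claude

*Autonomous unpublished manuscript*

## Lemma: ridge-free bounds, smooth penalties

Let the training set consist of $n$ samples from the linear model

$$y=X\theta^*+\epsilon,\qquad \theta^*\in\mathbb R^p .$$

Unless stated otherwise the model is Gaussian: the rows of $X$ are independent $N(0,\Sigma)$ with $\Sigma\succ0$, and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. There is no restriction on $n$, $p$ or $\theta^*$.

Take nonrandom convex penalties $P_j:\mathbb R^p\to[0,\infty)$ and $w\ge0$. Put $Q_j=P_j+\frac w2\|\cdot\|_2^2$ and $\|z\|_T^2=\|z\|_2^2/n$. The fit $\hat\theta_\lambda$ minimizes

$$L_\lambda(\theta)=\frac12\|y-X\theta\|_T^2+\sum_{j=1}^J\lambda_jQ_j(\theta),\qquad \lambda\in\Lambda=[\lambda_{min},\lambda_{max}]^J,\quad\lambda_{min}>0 .$$

The source note (*Lemma: parametric proof, smooth penalties*) gives $\lambda\mapsto\hat\theta_\lambda$ a Lipschitz constant of at least $K/(wJ\lambda_{min})$, where $K$ is a Lipschitz constant of the penalties. This excludes the usual estimators, which have $w=0$. At $w=0$ no bound can hold uniformly over designs, as an example below shows. The bounds here hold in expectation and do not contain $w$. They are proved first for smooth penalties. The main theorem then extends them to convex penalties with $w\ge0$ and unique fits.

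Fix $\lambda,\lambda'\in\Lambda$ and write $\beta=\hat\theta_\lambda-\hat\theta_{\lambda'}$. Let $\|\theta\|_\Sigma=\|\Sigma^{1/2}\theta\|_2$, with dual norm $\|\cdot\|_*$. The training and test errors at $\lambda$ are

$$\rho=\|y-X\hat\theta_\lambda\|_T,\qquad \tau=\big(\sigma^2+\|\hat\theta_\lambda-\theta^*\|_\Sigma^2\big)^{1/2},$$

and $\rho',\tau'$ are those at $\lambda'$. Let $\alpha\in[0,\pi]$ be the angle whose cosine is the correlation, given the training set, between the errors of the two fits on a new sample. It controls the coefficients through

$$\|\beta\|_\Sigma\le\frac{\tau\tau'}{\sigma}\sin\alpha. \tag{1}$$

Finally let

$$D=\sum_{j=1}^J(\lambda_j'-\lambda_j)\big(Q_j(\hat\theta_\lambda)-Q_j(\hat\theta_{\lambda'})\big).$$

This is nonnegative by optimality of the two fits. The convention $0/0=0$ is used throughout.

**Lemma 1.** In the Gaussian model, let each $Q_j$ be $C^2$ and let $\sum_jQ_j$ be strongly convex. If $\lambda'=s\lambda$ for a scalar $s$, then

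$$\mathbb E\,\alpha^2\le\frac n{n+1}(\log s)^2. \tag{2}$$

For all $\lambda,\lambda'$,

$$\mathbb E\left[\frac{\max(\rho,\rho')^2\sin^2\alpha}{D}\right]\le2. \tag{3}$$

Let $\lambda(t)$, $0\le t\le1$, be a smooth path in $\Lambda$ from $\lambda$ to $\lambda'$. If

$$\Big\|\sum_j\dot\lambda_j(t)\nabla Q_j(\theta)\Big\|_*\le\Gamma\Big\|\sum_j\lambda_j(t)\nabla Q_j(\theta)\Big\|_*\quad\text{for all $t$ and all }\|\theta\|_\Sigma\ge\eta, \tag{4}$$

then

$$\mathbb E\left[\frac{\sigma^2\sin\alpha}{\min(\tau,\tau')^2}\right]\le2\Gamma\big(\sqrt{n+1}+\sqrt p\big)+\frac{4\eta}\sigma. \tag{5}$$

### Proof

The expected speed of the fit is computed from its exact law. It is then bounded by an expectation for the same problem with one or two more samples.

**Step 1: standardization.** Use the variable $h=\Sigma^{1/2}(\theta-\theta^*)/\sigma$ and multiply the criterion by $n/\sigma^2$. It becomes $\frac12\|\epsilon-Xh\|_2^2+\Psi(h)$, where $X$ and $\epsilon$ are now standard Gaussian and $\Psi$ is $C^2$ and strongly convex. For the rest of the proof, norms are Euclidean and $\tau$ is measured in units of $\sigma$. At the minimizer $h$, set

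$$r=\epsilon-Xh,\qquad \ell=\|r\|,\qquad \tau^2=1+\|h\|^2,\qquad u=(1,-h)/\tau,$$

$$H=\nabla^2\Psi(h),\qquad S=(X^\top X+H)^{-1},\qquad M=(I+hh^\top)^{-1}.$$

The optimality condition is $X^\top r=\nabla\Psi(h)$, and $\alpha$ is the angle between the unit vectors $u,u'$ of the two fits. The triangle with vertices $0$, $(1,-h)$, $(1,-h')$ has area $\frac12\tau\tau'\sin\alpha$, and its height from $0$ is at least $1$. This proves (1).

**Step 2: the law of the fit.** Keep $\Psi$ fixed and let the sample size $N$ vary. The following change of variables is a Kac–Rice computation. For asymptotic uses of that method in regression, see Maillard, Ben Arous and Biroli (arXiv:1912.02143) and Asgari, Montanari and Saeed (arXiv:2502.01953).

For fixed $X$, the map

$$r\mapsto\epsilon=r+X(\nabla\Psi)^{-1}(X^\top r)$$

is a $C^1$ bijection of $\mathbb R^N$. Its Jacobian is $\det(I+XH^{-1}X^\top)=\det(H+X^\top X)/\det H$.

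Write $r=\ell\omega$ in polar coordinates. For fixed $\omega$, rotate $\mathbb R^N$ so that the first row of $X$ is $a^\top=\omega^\top X$, and call the other $N-1$ rows $\tilde X$. Then $h=(\nabla\Psi)^{-1}(\ell a)$ depends only on $(a,\ell)$, and

$$\|X\|_F^2+\|\epsilon\|^2=\|a\|^2+(\ell+a^\top h)^2+\|\tilde XM^{-1/2}\|_F^2 .$$

Substitute $\tilde X=WM^{1/2}$, which has Jacobian $\tau^{-(N-1)}$. The matrix $B=M^{-1/2}S^{-1}M^{-1/2}$ becomes

$$B=G+W^\top W,\qquad G=M^{-1/2}(H+aa^\top)M^{-1/2}.$$

For a matrix $G\succ0$, let $\mathbb E^{(m)}$ denote expectation over a standard Gaussian $W$ with $m$ rows, and put $q_m(G)=\mathbb E^{(m)}\det(G+W^\top W)$. Collecting the Jacobians gives, for every measurable $F\ge0$,

$$\mathbb E_NF(a,\ell,B)=c_N\int\Big(\frac\ell\tau\Big)^{N-1}\,\mathbb E^{(N-1)}\big[\det B\cdot F(a,\ell,B)\big]\,d\nu(a,\ell), \tag{6}$$

where

$$\frac1{c_N}=\int_0^\infty z^{N-1}e^{-z^2/2}dz,\qquad d\nu=\frac{e^{-\|a\|^2/2-(\ell+a^\top h)^2/2}}{(2\pi)^{p/2}\,\tau^2\det H}\,da\,d\ell .$$

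Neither $\nu$ nor $G$ depends on $N$. Also $c_n/c_{n+2}=n$ and $c_n/c_{n+1}=\mathbb E\chi_n\le\sqrt n$.

**Step 3: two matrix inequalities.** For $G\succ0$, $m\ge0$, a unit vector $b$ and $B=G+W^\top W$, the claim is that

$$\mathbb E^{(m)}\left[\det B\,\frac{\|B^{-1}b\|^2}{b^\top B^{-1}b}\right]\le\frac{q_{m+2}(G)}{m+2},\qquad \mathbb E^{(m)}\big[\det B\,\|B^{-1}b\|\big]\le\frac{q_{m+1}(G)}{\sqrt{m+1}} . \tag{7}$$

Let $\mathcal T_m$ be the linear functional on polynomials with $\mathcal T_m[t^d]=m(m-1)\cdots(m-d+1)$. It satisfies $\mathcal T_{m+1}[tf]=(m+1)\mathcal T_m[f]$. Two identities are needed:

$$q_m(G)=\mathcal T_m[\det(G+tI)],\qquad q_{m+1}(G)=\mathbb E^{(m)}\big[\det B\,(1+\operatorname{tr}B^{-1})\big]. \tag{8}$$

The first follows by diagonalizing $G$ and expanding $\det B$ in principal minors of $W^\top W$. The second follows by adding a row to $W$ and using the matrix determinant lemma. Identities of this kind are familiar from the expected characteristic polynomials of Marcus, Spielman and Srivastava, and from Dereziński, Liang and Mahoney (arXiv:1912.04533).

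Rotate so that $b=e_1$ and

$$G=\begin{pmatrix}\gamma&g^\top\\ g&G'\end{pmatrix},\qquad G'=\operatorname{diag}(\gamma_i).$$

Write $W=(\xi,W')$ and $B'=G'+W'^\top W'$. Empty determinants equal $1$. Block inversion gives

$$\det B\,\frac{\|B^{-1}e_1\|^2}{e_1^\top B^{-1}e_1}=\det B'\,\big(1+\|B'^{-1}(g+W'^\top\xi)\|^2\big).$$

Average over $\xi$, then use $W'^\top W'\preceq B'$ and (8). The first expectation in (7) is therefore at most

$$q_{m+1}(G')+g^\top\,\mathbb E^{(m)}[\det B'\cdot B'^{-2}]\,g . \tag{9}$$

The matrix in (9) is diagonal, because the law of $W'$ is unchanged when a column changes sign. To bound its $i$th entry, note that $e_i^\top B'^{-1}e_i\le1/\gamma_i$. Then apply the bound (9) to the diagonal matrix $G'$ and the vector $e_i$, for which the second term vanishes. The entry is at most $q_{m+1}(G'_{-i})/\gamma_i$, where $G'_{-i}$ omits row and column $i$. So (9) is at most

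$$q_{m+1}(G')+\sum_i\frac{g_i^2}{\gamma_i}\,q_{m+1}(G'_{-i}). \tag{10}$$

On the other hand, the Schur complement formula gives

$$\det(G+tI)=\Big(\gamma-\sum_i\frac{g_i^2}{\gamma_i}\Big)\det(G'+tI)+t\Big[\det(G'+tI)+\sum_i\frac{g_i^2}{\gamma_i}\det(G'_{-i}+tI)\Big].$$

The first term has nonnegative coefficients because $G\succ0$. Applying $\mathcal T_{m+2}$ shows that $q_{m+2}(G)$ is at least $m+2$ times (10). This proves the first inequality in (7).

Applying $\mathcal T_{m+1}$ instead gives

$$\mathbb E^{(m)}[\det B\cdot e_1^\top B^{-1}e_1]=q_m(G')\le\frac{q_{m+1}(G)}{m+1}.$$

The second inequality in (7) now follows from $\|B^{-1}e_1\|^2\le(e_1^\top B^{-1}e_1)\operatorname{tr}B^{-1}$, Cauchy–Schwarz and (8).

**Step 4: the speed of the fit.** Along a path $\lambda(t)$, let $v=\partial_t\nabla\Psi_t$, evaluated at the minimizer. Implicit differentiation gives $\dot h=-Sv$. With $b=M^{-1/2}v$ and $\mathcal E=v^\top Sv$,

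$$\|\dot u\|=\frac{\|M^{1/2}\dot h\|}\tau=\frac{\|B^{-1}b\|}\tau,\qquad \mathcal E=b^\top B^{-1}b .$$

For fixed $t$, the vector $b$ is a function of $(a,\ell)$. Apply (6) with $N=n$, then (7), then (6) with $N=n+2$ and $F=1$:

$$\mathbb E\,\frac{\ell^2\|\dot u\|^2}{\mathcal E}\le\frac{c_n}{n+1}\int\Big(\frac\ell\tau\Big)^{n+1}q_{n+1}(G)\,d\nu=\frac{c_n}{(n+1)c_{n+2}}=\frac n{n+1}. \tag{11}$$

Let $O$ be the event that the fit at time $t$ has $\|\hat\theta\|_\Sigma\ge\eta$. Under (4), on $O$,

$$\|b\|\le\tau\|v\|\le\tau\Gamma\|\nabla\Psi_t(h)\|=\tau\Gamma\ell\|a\|.$$

The second inequality in (7), with (6) for $N=n$ and $N=n+1$, then gives

$$\mathbb E\Big[\frac{\|\dot u\|}\tau1_O\Big]\le\frac{\Gamma c_n}{\sqrt n\,c_{n+1}}\,\mathbb E_{n+1}\|a\|\le\Gamma\big(\sqrt{n+1}+\sqrt p\big). \tag{12}$$

The last step uses $\|a\|\le\|X\|_{op}$ and Gordon's bound $\mathbb E\|X\|_{op}\le\sqrt N+\sqrt p$ for a standard Gaussian $N\times p$ matrix.

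**Step 5: integration along the path.** For (2), take $\lambda(t)=e^t\lambda$. Then $v=X^\top r$, and $XSX^\top\preceq I$ gives $\mathcal E\le\ell^2$. By (11), $\mathbb E\|\dot u\|^2\le n/(n+1)$. Since $\alpha$ is at most the length of the path of $u$, Cauchy–Schwarz gives (2).

The other two bounds use the elementary inequality

$$\|cu-c'u'\|\ge\max(c,c')\sin\alpha\qquad(c,c'\ge0). \tag{13}$$

For (3), take the segment from $\lambda$ to $\lambda'$. Then $\mathcal E=-\frac d{dt}(\Psi_1-\Psi_0)(h_t)$, so $\int_0^1\mathcal E\,dt=nD/\sigma^2$. Also $\dot\ell^2\le\|X\dot h\|^2\le\mathcal E$. Since $u\perp\dot u$,

$$\|\ell u-\ell'u'\|^2\le\Big(\int_0^1\sqrt{\dot\ell^2+\ell^2\|\dot u\|^2}\,dt\Big)^2\le\frac{nD}{\sigma^2}\int_0^1\Big(1+\frac{\ell^2\|\dot u\|^2}{\mathcal E}\Big)dt .$$

Now (3) follows from (11), (13) and $\ell^2=n\rho^2/\sigma^2$.

For (5), let $u_0=1/\tau$ be the first coordinate of $u$. Since $\dot u_0^2\le(1-u_0^2)\|\dot u\|^2$, the vector $u_0^2u$ has speed at most $2\|\dot u\|/\tau$. In particular it is a $2$-Lipschitz function of $h$. It therefore changes by at most $4\eta/\sigma$ between the first and last times at which $\|\hat\theta\|_\Sigma\le\eta$, if there are any. Apply (12) to the rest of the path and finish with (13). ∎

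## Theorem: ridge-free bounds, nonsmooth penalties

**Theorem.** In the Gaussian model, let $P_1,\dots,P_J$ be arbitrary nonnegative convex functions and let $w\ge0$. Assume that $L_\lambda$ and $L_{\lambda'}$ almost surely have unique minimizers.

**(i) An exact identity.** Draw one more sample $(x_0,y_0)$. Let $r_\lambda^+\in\mathbb R^{n+1}$ be the residual vector of a minimizer of $L_\lambda(\theta)+\frac1{2n}(y_0-x_0^\top\theta)^2$. Then

$$\mathbb E\,\alpha=\mathbb E\,\angle(r^+_\lambda,r^+_{\lambda'}).$$

**(ii) One tuning parameter.** If $\lambda'=s\lambda$, as is always the case when $J=1$, then

$$\mathbb E\,\alpha\le\arcsin\frac{|s-1|}{s+1}\le\frac12|\log s|,\qquad \mathbb E\,\alpha^2\le\frac n{n+1}(\log s)^2 .$$

**(iii) Several tuning parameters.** The bound

$$\mathbb E\left[\frac{\sigma^2\sin\alpha}{\min(\tau,\tau')^2}\right]\le2\Gamma\big(\sqrt{n+1}+\sqrt p\big)$$

holds in each of the following cases, where $\kappa$ is the condition number of $\Sigma$.

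- Case A: the coordinates are partitioned into $J$ blocks, and $Q_j$ depends only on block $j$. Here $\Gamma=\sqrt\kappa\max_j|\log(\lambda_j'/\lambda_j)|$.
- Case B: each $Q_j$ is unchanged when any coordinate changes sign. Here $\Gamma$ is as in Case A.
- Case C: each $Q_j$ is $K$-Lipschitz for $\|\cdot\|_\Sigma$ and vanishes at $0$, and $\sum_jQ_j\ge K_0\|\cdot\|_\Sigma$ with $K_0>0$. Here $\Gamma=K\|\lambda-\lambda'\|_1/(K_0\lambda_{min})$.

**(iv) Arbitrary penalties.** Inequality (3) always holds. In particular, if each $Q_j$ is $K$-Lipschitz for $\|\cdot\|_\Sigma$, then

$$\mathbb E\left[\Big(\frac{\sigma\max(\rho,\rho')}{\tau\tau'}\Big)^2\|\hat\theta_\lambda-\hat\theta_{\lambda'}\|_\Sigma\right]\le2K\|\lambda-\lambda'\|_1 .$$

Moreover, in the setting of (ii),

$$\mathbb E\|\hat\theta_\lambda-\hat\theta_{s\lambda}\|_\Sigma\le\frac{(\mathbb E\,\tau^2\tau'^2)^{1/2}}\sigma\,|\log s| .$$

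Multiplying by $L$ gives the same bound for the sup norm of the change in predictions over $\{\|x\|_*\le L\}$. If $J=1$ and almost surely the fit is unique for all $\lambda\in\Lambda$, then the whole path has expected angular length at most $\frac12\log(\lambda_{max}/\lambda_{min})$, and

$$\mathbb E\sup_{\lambda\ne\lambda'}\frac{\alpha^2}{|\log(\lambda'/\lambda)|}\le\log\frac{\lambda_{max}}{\lambda_{min}} .$$

The constants in (ii) involve none of $w$, $K$, $p$, $\Sigma$, $\theta^*$ or the penalty, and Lemma 3 shows that they are optimal. Parts (i)–(iii) need no lower bound on the training error, so they also cover fits that nearly interpolate.

The closest earlier results are the following.

- Feng and Simon (arXiv:1903.12297, Lemmas 1 and 2) treat the additive penalties of Case A for each data set. They assume that the Hessian of the criterion is at least $m(T)I$, and their constant is proportional to $1/m(T)$. For nonsmooth penalties they add differentiability conditions.
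- Bungert and Burger (arXiv:1808.01783) prove Lipschitz bounds for the fitted training values with one penalty. These do not control the coefficients when $p>n$.
- Berk, Brugiapaglia and Hoheisel (arXiv:2205.06872), Cui, Hoheisel, Nghia and Sun (arXiv:2409.13118), and Smulansky, Hoheisel and Nghia (arXiv:2606.00526) prove local Lipschitz continuity of the coefficients without a ridge. Their penalties are structured, and their moduli depend on the design.
- Miolane and Montanari (arXiv:1811.01212) and Celentano, Montanari and Wei (arXiv:2007.13716) control the lasso with Gaussian design, uniformly in $\lambda$ and with high probability. They take $p$ proportional to $n$, an approximately sparse signal, and $\lambda$ bounded away from zero.

### Proof

**Part (i).** The argument combines a sign version of the leave-one-out lemma of Craven and Wahba (1979) with Sheppard's formula. That formula says that a uniformly random hyperplane through the origin separates two vectors with probability equal to their angle divided by $\pi$.

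A finite convex function with a unique minimizer is coercive, so the enlarged criterion has a minimizer $\theta^+$. Its residual vector is unique by strict convexity of the squared loss. Put

$$r_0=y_0-x_0^\top\theta^+,\qquad z=y_0-x_0^\top\hat\theta_\lambda .$$

Optimality gives $r_0x_0/n\in\partial L_\lambda(\theta^+)$ and $0\in\partial L_\lambda(\hat\theta_\lambda)$. If $r_0=0$, then $\theta^+=\hat\theta_\lambda$ and $z=0$, which has probability zero. Monotonicity of $\partial L_\lambda$ gives $r_0(z-r_0)\ge0$. So $r_0$ and $z$ almost surely have the same sign. The same holds at $\lambda'$, and hence

$$\mathbb P(zz'<0)=\mathbb P(r_0r_0'<0).$$

Given the training set, $(z,z')$ is centered Gaussian with correlation $\cos\alpha$. The left side is therefore $\mathbb E\alpha/\pi$.

Multiplying the enlarged design and response by an orthogonal matrix changes neither their law nor the minimizers. So the joint law of $(r_\lambda^+,r_{\lambda'}^+)$ is rotation invariant. Averaging over rotations shows that the right side is $\mathbb E\angle(r_\lambda^+,r^+_{\lambda'})/\pi$.

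**The first bound in (ii).** Write $r=r^+_\lambda$ and $r'=r^+_{s\lambda}$. The optimality conditions and monotonicity of $\partial(\sum_j\lambda_jQ_j)$ give $\langle r-r'/s,\;r'-r\rangle\ge0$. Therefore

$$(1+1/s)\langle r,r'\rangle\ge\|r\|^2+\|r'\|^2/s\ge2\|r\|\|r'\|/\sqrt s .$$

So the angle between $r$ and $r'$ has cosine at least $2\sqrt s/(1+s)$. It is thus at most

$$\arcsin\frac{|s-1|}{s+1}=\arcsin\tanh\frac{|\log s|}2\le\frac{|\log s|}2 .$$

Now apply (i).

**The second bound in (ii), and (iv).** Let $\phi_k$ be a smooth radial probability density supported in the ball of radius $1/k$. Put

$$Q_j^k=Q_j*\phi_k+\|\cdot\|_2^2/k .$$

These functions are smooth and strongly convex, dominate $Q_j$, and converge to $Q_j$ locally uniformly.

When convex functions converge locally uniformly to a function with a unique minimizer, their minimizers converge to it. So the fits at $\lambda$ and $\lambda'$ converge almost surely, and with them $\alpha,\rho,\rho',\tau,\tau'$ and $D$. The map $(x,d)\mapsto x/d$ is lower semicontinuous on $[0,\infty)^2$. Fatou's lemma therefore carries (2) and (3) to the limit. The second claim in (iv) follows from (1), (3) and $D\le K\|\lambda-\lambda'\|_1\|\beta\|_\Sigma$.

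**Part (iii).** In Case B, use the same $Q_j^k$. They are convex and even in each coordinate, so $\partial_iQ_j^k(\theta)$ has the sign of $\theta_i$. In Case A, restrict the quadratic term of $Q_j^k$ to block $j$, so that for each $i$ at most one $\partial_iQ_j^k$ is nonzero.

In both cases, along the path $\lambda_j(t)=\lambda_j^{1-t}(\lambda_j')^t$,

$$\Big|\sum_j\dot\lambda_j(t)\,\partial_iQ^k_j\Big|\le\max_j\Big|\log\frac{\lambda_j'}{\lambda_j}\Big|\cdot\Big|\sum_j\lambda_j(t)\,\partial_iQ^k_j\Big|\qquad\text{for every }i .$$

Passing from the Euclidean norm to $\|\cdot\|_*$ costs a factor $\sqrt\kappa$, so (4) holds with $\eta=0$. Apply (5) and Fatou's lemma.

In Case C, use the penalties $Q_j*\phi_k$, add $\|\cdot\|_2^2/k$ as an extra penalty with constant weight, and take the straight path. The left side of (4) is at most $K\|\lambda-\lambda'\|_1$. Let $\Phi_t$ be the total penalty. For $\|\theta\|_\Sigma\ge\eta>0$, convexity gives

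$$\|\nabla\Phi_t(\theta)\|_*\ge\frac{\Phi_t(\theta)-\Phi_t(0)}{\|\theta\|_\Sigma}\ge K_0\lambda_{min}-\frac{\Phi_t(0)}\eta ,$$

and $\sup_t\Phi_t(0)\to0$ as $k\to\infty$. Apply (5), let $k\to\infty$, and then let $\eta\to0$.

**The remaining claims.** The bound on $\mathbb E\|\beta\|_\Sigma$ follows from (1), (ii) and Cauchy–Schwarz.

For the whole path, partition $[\log\lambda_{min},\log\lambda_{max}]$ dyadically. Let $\alpha_i$ be the angle across the $i$th interval and $\delta_i$ the length of that interval. By the triangle inequality and Cauchy–Schwarz, the sums $\sum_i\alpha_i$ and $\sum_i\alpha_i^2/\delta_i$ do not decrease under refinement. Uniqueness makes the path continuous. So the first sum tends to the length of the path, and the limit of the second dominates the stated supremum. Apply (ii) and monotone convergence. ∎

## Lemma: arbitrary noise, designs with a density

For one tuning parameter, and in the weighted form (iv), Gaussianity can be dropped at the cost of a larger constant.

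**Lemma 2.** Let $\epsilon$ be any fixed vector. Let $X$ have a weakly differentiable density $f$ on $\mathbb R^{n\times p}$ with $\mathcal I=\int\|\nabla f\|_{op}<\infty$. Let the penalties and $w\ge0$ be as in the theorem, with almost surely unique fits at $\lambda,\lambda'\in\Lambda$. Put

$$C=\frac12\|\epsilon\|_T^2+\lambda_{max}\sum_jQ_j(\theta^*),$$

and assume that $\|\theta-\theta^*\|_2\le R$ whenever $\lambda_{min}\sum_jQ_j(\theta)\le C$. With $A=2(n+2)R^2+2R\,\mathcal I\sqrt{2nC}$,

$$\mathbb E\|\beta\|_2^2\le A(\log s)^2\ \text{ if }\lambda'=s\lambda,\qquad \mathbb E\left[\frac{\max(\rho,\rho')^2\|\beta\|_2^2}D\right]\le4A\ \text{ in general.}$$

For example, any fixed design with independent $N(0,\delta^2)$ noise added to its entries has $\mathcal I\le(\sqrt n+\sqrt p)/\delta$.

### Proof

It suffices to treat the smooth penalties $Q_j^k$. Their constants $C_k$ tend to $C$. The sets $\{\lambda_{min}\sum_jQ_j\le C_k\}$ are compact and contain their fits, so the corresponding radii have $\limsup$ at most $R$.

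Use the notation of the proof of Lemma 1, with $\Sigma=I$ and $\sigma=1$ in the definitions. Comparing the criterion with its value at $\theta^*$ gives $\|h\|\le R$ and $\ell^2\le2nC$.

Differentiate the optimality condition with respect to the design, as in Bellec and Zhang (arXiv:1912.11943) and Bellec and Shen (arXiv:2107.05143):

$$\frac{\partial h}{\partial X_{ij}}=S(e_jr_i-X^\top e_ih_j),\qquad \frac{\partial r}{\partial X_{ij}}=-e_ih_j-X\frac{\partial h}{\partial X_{ij}} .$$

Since $|h^\top SX^\top r|\le R\,\ell\sqrt{\operatorname{tr}S}$,

$$\begin{aligned}\sum_{i,j}\frac{\partial(r_ih_j)}{\partial X_{ij}}&=\ell^2\operatorname{tr}S-2h^\top SX^\top r-\|h\|^2\big(n-\operatorname{tr}XSX^\top\big)\\&\ge\tfrac12\ell^2\operatorname{tr}S-(n+2)R^2 .\end{aligned}$$

The field $rh^\top$ is $C^1$ and bounded, and its divergence is bounded below. Integrate by parts against $f$ with expanding cutoffs and apply Fatou's lemma. The mean of the divergence is at most $\mathcal IR\sqrt{2nC}$. Hence

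$$\mathbb E[\ell^2\operatorname{tr}S]\le A .$$

Along any path, $\|\dot h\|^2\le\mathcal E\operatorname{tr}S$. For $\lambda(t)=e^t\lambda$, Step 5 gave $\mathcal E\le\ell^2$. So $\mathbb E\|\dot h\|^2\le A$, which proves the first bound.

On the segment from $\lambda$ to $\lambda'$, differentiate $\ell_t(h_t-h_1)$ and use $\dot\ell^2\le\mathcal E$:

$$\ell_0\|h_0-h_1\|\le\int_0^1\big(\ell\|\dot h\|+2R|\dot\ell|\big)dt\le\sqrt{nD}\left[\Big(\int_0^1\ell^2\operatorname{tr}S\,dt\Big)^{1/2}+2R\right].$$

The same holds with $\ell_1$ in place of $\ell_0$. The second bound follows because $(\sqrt A+2R)^2\le4A$. ∎

## Lemma: lower bounds

**Lemma 3.** Let $w=0$.

(a) For the lasso, no modulus of continuity in $\lambda$ holds uniformly over bounded designs, even with $\theta^*$ and $\epsilon$ fixed.

(b) In (ii), the bound $\arcsin(|s-1|/(s+1))$ is attained in the limit $n\to\infty$, for every $s$.

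(c) In (ii), the constant $n/(n+1)$ is optimal for every $n$. For $k>2$, no bound $\mathbb E\alpha^k\le c|\log s|^k$ holds with $c$ depending only on $n,p,k$.

(d) Already for $J=2$, the mean in (iii) cannot be replaced by an $L^k$ norm with $k>1$, and the factor $\sqrt{n+1}+\sqrt p$ cannot be replaced by a constant.

(e) For arbitrary Lipschitz penalties, the left side of (iii) need not tend to zero with $\|\lambda-\lambda'\|_1$.

The optimal order of the dimension factor in (iii) is not determined here.

### Proof

**(a)** Take $n=p=2$, columns $(1,0)^\top$ and $(1-\delta,\delta)^\top$ with $0<\delta<1$, $\theta^*=(2,0)$ and $\epsilon=(1,1)$. The lasso fit is $(2,0)$ at $\lambda=1/2$ and $(1+2\delta,1)$ at $\lambda=(1-\delta)/2$. In both cases the residual is $2\lambda(1,1)$, which verifies optimality. Let $\delta\to0$.

In the remaining parts, $\Sigma=I$ and $\sigma=1$.

**(b)** By symmetry assume $s>1$. Take the lasso with $p=1$, $\theta^*>\sqrt s$ and $\lambda=s^{-1/2}$. As $n\to\infty$, the two estimation errors tend to $-s^{-1/2}$ and $-s^{1/2}$. So $\alpha$ tends to $\arctan\sqrt s-\arctan(1/\sqrt s)=\arcsin\frac{s-1}{s+1}$.

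**(c)** Take the lasso with $p=n$, and let all entries of $\theta^*$ tend to $+\infty$. For almost every $(X,\epsilon)$, the estimation error is eventually

$$h_t=X^{-1}\epsilon-t(X^\top X)^{-1}\mathbf 1,\qquad t=n\lambda .$$

Let $V_t=\|t\,\partial_tu(h_t)\|$. If $\mathbb E\alpha^k\le c|\log s|^k$ always holds, then two applications of Fatou's lemma give $\mathbb EV_t^k\le c$ for all $t>0$.

Change variables from $(\epsilon,X)$ to $(h,Y)$, where $h=h_t$ and $X=YM^{1/2}$. Put $b=M^{-1/2}\mathbf 1$ and $Z=Y^\top Y$. Then $V_t^2=t^2\|Z^{-1}b\|^2/\tau^2$. With respect to $dh$ times the standard Gaussian law of $Y$, the pair has density

$$(2\pi)^{-n/2}\tau^{-n-1}|\det Y|\exp\Big(-t\mathbf 1^\top h-\frac{t^2}2b^\top Z^{-1}b\Big).$$

Write $\mathbb E_0$ for expectation under this density at $t=0$. Under it, $h$ and $Z$ are independent, and $Z$ is Wishart with $n+1$ degrees of freedom. The vector $u$ spans the kernel of the Gaussian matrix $(\epsilon,X)$, so $\mathbb E_0\tau^{-2}=1/(n+1)$.

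Given $h$, block inversion of $Z$ along $b$ yields

$$b^\top Z^{-1}b=\frac{\|b\|^2}U,\qquad\|Z^{-1}b\|^2=\frac{\|b\|^2(1+\|\zeta\|^2)}{U^2}.$$

Here $U$ and $\zeta$ are the residual sum of squares and the coefficient vector when one column of a standard Gaussian $(n+1)\times n$ matrix is regressed on the others. They are independent, with $U\sim\chi_2^2$ and $\mathbb E\|\zeta\|^2=n-1$. Integrating over $U$ with the substitution $x=t^2\|b\|^2/(2U)$ gives

$$\mathbb EV_t^2=n\,\mathbb E_0\left[\tau^{-2}e^{-t\mathbf 1^\top h}\int_0^\infty e^{-x-t^2\|b\|^2/(4x)}dx\right].$$

By Fatou's lemma, $\liminf_{t\to0}\mathbb EV_t^2\ge n/(n+1)$. This proves the first claim. Since $V_t\to0$ almost surely as $t\to0$, the variables $V_t^2$ are not uniformly integrable. So $V_t$ is unbounded in $L^k$ for every $k>2$.

**(d)** Take $n=1$, $p=2d$ and $\theta^*=0$. Let $P_1,P_2$ be the $\ell_1$ norms of the two halves of $\theta$, and let $m_j$ be the largest absolute covariate in half $j$. The fit has at most one nonzero coordinate. It lies in the half with the larger $m_j/\lambda_j$ and has magnitude $(|y|-\lambda_j/m_j)_+/m_j$.

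Compare $\lambda=(1,1)$ with $\lambda'=(1,1+t)$ on the event

$$1\le m_1<m_2<(1+t)m_1,\qquad 2\le|y|\le3 .$$

There the supports are disjoint and $\tau,\tau'\le\sqrt{10}$, so (1) gives $\sin\alpha\ge1/(10m_1)$.

For $d=1$, the part of this event with $m_1\le2$ has probability of order $t$. The $L^k$ norm is then at least of order $t^{1/k}$.

For $d\to\infty$ and $t=1/\log d$, the Gumbel limit for Gaussian maxima shows that the probability of the event stays bounded away from zero, while $m_1/\sqrt{2\log d}\to1$ in probability. The mean is then at least of order $t\sqrt{\log d}$.

**(e)** Take $n=1$, $p=2$, $P_1=|\theta_1-1|$ and $P_2=|\theta_1+1|$. The second coordinate interpolates the data, and $\hat\theta_1=\operatorname{sign}(\lambda_1-\lambda_2)$. So the fits at $(1,1-t)$ and $(1,1+t)$ are unique, distinct and independent of $t\in(0,1)$. ∎

## Example penalties

The model is Gaussian and $w=0$. When $\sum_jP_j$ is a norm, the standard envelope argument gives uniqueness. For fixed $y\ne0$, the minimum value is locally Lipschitz in $X$, hence differentiable almost everywhere. Its gradient there is $-r\hat\theta^\top/n$ for every minimizer $\hat\theta$, and the common residual $r$ is nonzero.

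**Ridge.** Part (ii) applies with no bound on $\|\theta\|_2$. Separate ridge parameters for blocks of coefficients fall under Case A.

**Lasso.** For all $n$, $p$, $\Sigma$, $\theta^*$ and $\lambda,\lambda'>0$,

$$\mathbb E\left[\frac{\sigma^2\|\hat\theta_\lambda-\hat\theta_{\lambda'}\|_\Sigma^2}{\tau^2\tau'^2}\right]\le\frac n{n+1}\Big(\log\frac{\lambda'}\lambda\Big)^2 .$$

The elastic net, and the lasso with one parameter per coefficient, fall under Case B.

**Generalized lasso.** For one penalty $\|F\theta\|_1$, the lasso bound holds whenever the fits are almost surely unique. Several penalties $\|F_j\theta\|_1$, with $F_j\in\mathbb R^{d_j\times p}$, fall under Case C if the stacked matrix $F$ has full column rank, as for the sparse fused lasso. One can take

$$K=\max_j\sqrt{d_j}\,\|F_j\Sigma^{-1/2}\|_{op},\qquad K_0=\text{the smallest singular value of }F\Sigma^{-1/2}.$$

**Group lasso.** Let the groups cover all coordinates. With a common parameter the lasso bound holds unchanged. With one parameter per group, Case B applies, even when the groups overlap.
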